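\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{Identifiability of Stochastic Block Models\\ under Unknown Informative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the identifiability of the Stochastic Block Model (SBM) with $Q$ blocks when dyads are Not Missing At Random (NMAR). We let each node be sampled with a probability that is an arbitrary unknown positive function of its block and its degree. A connectivity matrix with distinct rows and entries in $(0,1)$ is then identifiable from $200Q^5$ nodes. The block proportions, and the sampling function away from extreme degrees, are identifiable from the same number of nodes outside an explicit null set of matrices, and from $Q^{O(Q)}$ nodes on that set. On a larger network the SBM remains identifiable when every node has its own sampling probability, depending arbitrarily on its block and its set of neighbors. For the three parametric NMAR designs of Tabouy, Barbillon and Chiquet, we show that $2Q$ nodes suffice when $Q\ge2$ and the blocks have distinct mean degrees. This removes a hypothesis from their theorem on class sampling and settles the open case of double standard sampling.

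\medskip\noindent Stochastic Block Model $\cdot$ Identifiability $\cdot$ Nonignorable missing data $\cdot$ Egocentric sampling
\end{abstract}

\section{Introduction}

Many networks are collected by asking individuals to list their ties, so that a dyad is recorded only if one of its two endpoints answers. Whether an individual answers may depend on a hidden social group and on the very ties that would be reported. The data are then Not Missing At Random in the sense of Rubin \cite{Rubin}, and the observed part of the network is a biased picture of the whole.

We ask whether the Stochastic Block Model \cite{HLL} can still be recovered. Tabouy, Barbillon and Chiquet \cite{TBC} introduced three NMAR designs for this model: class sampling, star degree sampling and double standard sampling. Their Theorem~2 proves identifiability for the first, where a node of block $q$ is sampled with probability $\rho_q$. It requires $n\ge 2Q$ nodes and that each of two vectors $o$ and $t$ has distinct coordinates. In that design the sampling is independent of the edges given the blocks. We show that neither this independence nor a parametric form for the design is needed.

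\paragraph*{Our contributions.} The results are stated in Section~\ref{sec:designs}, by increasing generality of the design.
\begin{enumerate}
\item[i)] \emph{Parametric designs.} Class sampling is identifiable from $2Q$ nodes as soon as the \emph{pairs} $(o_q,t_q)$ are distinct, and $2Q$ is optimal (Theorem~\ref{thm:class}). Star degree and double standard sampling are identifiable from $2Q$ nodes when $Q\ge2$ and the $o_q$ are distinct (Proposition~\ref{prop:param}).
\item[ii)] \emph{Class-degree sampling.} The sampling probability is an unknown function $\rho(q,d)$ of the block and the degree. We identify the SBM, and $\rho$ away from extreme degrees, with no condition on $o$ or $t$ (Theorem~\ref{thm:main}). This is our main result.
\item[iii)] \emph{Egocentric sampling.} Node $i$ is sampled with an unknown probability $\rho_i(Z_i,Y_{i\bullet})$. The design has $nQ2^{n-1}$ free parameters, and the SBM is still identifiable once $n$ exceeds a bound depending only on $Q$ (Theorem~\ref{thm:ego}).
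\end{enumerate}
The last two results need more than $2Q$ nodes, and we do not claim that their bounds are optimal. Proposition~\ref{prop:limits} shows that identifiability fails for every $n$ if a node's probability may depend on all blocks and all edges.

\paragraph*{Related works.} For a fully observed SBM, Allman, Matias and Rhodes \cite{AMR} prove generic identifiability, and Celisse, Daudin and Pierre \cite{CDP} obtain $n\ge2Q$ when mean degrees are distinct. Grzesik, Kr\'al' and Pikhurko \cite{GKP}, improving on Lov\'asz and S\'os \cite{LS}, show that $4Q^2-Q$ nodes suffice for $Q\geq2$ when the rows of the connectivity matrix are distinct. These proofs sum out the dyads they do not need. This operation is not available when every sampled row carries an unknown weight.

For sampled networks, Mariadassou and Tabouy \cite{MT} treat valued SBMs with dyads missing completely at random. They record identifiability under double standard sampling as an open problem \cite[Remark~2.5]{MT}. Sun and Zhang \cite{SZ} study the imputation of egocentric samples in which selection may depend on covariates and latent characteristics. We know of no earlier identifiability theorem for an SBM whose nodes are selected according to both their blocks and their edges.

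Several of our tools are borrowed. The moment argument that starts the proof of Theorem~\ref{thm:class} is that of \cite{CDP,TBC}. Locating distinguished nodes by products of polynomial tests follows \cite{LS,GKP}. Diagonalizing a quotient of two moment matrices is classical in latent class analysis \cite{Anderson}. Comparing graphs with equal degrees is a standard way to eliminate node effects \cite{Graham}. Other sources are credited where they are used.

\section{Statistical framework}

\subsection{Stochastic Block Model}

The nodes $1,\dots,n$ have independent blocks $Z_i\in[Q]=\{1,\dots,Q\}$, with $\Pb(Z_i=q)=\alpha_q>0$. Given $Z$, the variables $Y_{ij}=Y_{ji}$, $i<j$, are independent Bernoulli with parameters $\pi_{Z_iZ_j}$, where $\pi$ is symmetric. There are no loops. We write $Y_{i\bullet}$ for the row of node $i$ and $D_i$ for its degree.

Call the SBM \emph{reduced} if $0<\pi_{q\ell}<1$ for all $q,\ell$ and the rows of $\pi$ are distinct. Blocks with equal rows cannot be told apart even in a fully observed network. For a reduced SBM, let $\omega_{q\ell}=\pi_{q\ell}/(1-\pi_{q\ell})$. Two blocks belong to the same \emph{family} if their rows in $\omega$ are proportional. Set
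\[
\delta(\pi)=\text{number of blocks}-\text{number of families}.
\]
Then $\delta(\pi)<Q$, and $\delta(\pi)=0$ outside a Lebesgue null set.

\subsection{Sampled data}

In a \emph{node-centered} design, indicators $V_1,\dots,V_n$ are drawn independently given $(Y,Z)$. One observes $V$ and the rows $Y_{i\bullet}$ with $V_i=1$. The list of sampled nodes is thus part of the data, as in the likelihoods of \cite{TBC}. In a \emph{dyad-centered} design, indicators $R_{ij}$ are drawn independently given $(Y,Z)$, and one observes $R$ and the $Y_{ij}$ with $R_{ij}=1$. All sampling probabilities in this paper lie in $(0,1]$.

A \emph{model} is an SBM together with a design. Two models on $n$ nodes are \emph{equivalent} if their observed data have the same distribution. Parameters of the second model carry a prime.

\subsection{Sampling designs}\label{sec:designs}

\subsubsection{Parametric designs}

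\begin{definition}[Designs of \cite{TBC}]
\emph{Class sampling} and \emph{star degree sampling} are node-centered, with $\Pb(V_i=1\mid Y,Z)$ equal to $\rho_{Z_i}$ and to $\mathrm{logistic}(a+bD_i)$ respectively. \emph{Double standard sampling} is dyad-centered, with $\Pb(R_{ij}=1\mid Y,Z)=\rho_{Y_{ij}}$.
\end{definition}

\paragraph*{Identifiability of the parametric designs.} Let $o_q=\sum_\ell\pi_{q\ell}\alpha_\ell$ and, under class sampling, $t_q=\sum_\ell\pi_{q\ell}\rho_\ell\alpha_\ell$. The next two results are proved in Section~\ref{sec:param}. They do not require a reduced SBM.

\begin{thm}\label{thm:class}
Consider an SBM under class sampling with $n\ge2Q$, and assume that the pairs $(o_q,t_q)$ are distinct. Every equivalent class-sampled SBM with at most $Q$ blocks has the same $(\alpha,\pi,\rho)$ up to label switching. For every $Q$, this fails at $n=2Q-1$.
\end{thm}

\begin{proposition}\label{prop:param}
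Two equivalent models give the same distribution to the full matrix $Y$ in each of the following cases.
\begin{enumerate}
\item[i)] Both are node-centered, with sampling probabilities $\rho_i(Y)$ and $\rho'_i(Y)$ that do not depend on $Z$. Then also $\rho_i=\rho_i'$ on the support of $Y$.
\item[ii)] Both use double standard sampling, $n\ge4$, and $\pi$ is not constant. Then also $(\rho_0,\rho_1)=(\rho_0',\rho_1')$.
\end{enumerate}
In particular, if $Q\ge2$, $n\ge2Q$ and the $o_q$ are distinct, the SBM and sampling parameters are jointly identifiable up to label switching under star degree sampling, and under double standard sampling.
\end{proposition}

\subsubsection{Nonparametric designs}

\begin{definition}[Class-degree and egocentric sampling]
A node-centered design is a \emph{class-degree sampling} if $\Pb(V_i=1\mid Y,Z)=\rho(Z_i,D_i)$. It is an \emph{egocentric sampling} if $\Pb(V_i=1\mid Y,Z)=\rho_i(Z_i,Y_{i\bullet})$. The functions $\rho$ and $\rho_1,\dots,\rho_n$ are arbitrary, with values in $(0,1]$.
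\end{definition}

\paragraph*{Identifiability of the nonparametric designs.} The following theorems are proved in Sections~\ref{sec:main} and~\ref{sec:ego}.

\begin{thm}\label{thm:main}
Consider two equivalent models, each consisting of a reduced SBM with at most $Q$ blocks and a class-degree sampling.
\begin{enumerate}
\item[i)] If $n\ge200Q^5$, they have the same number of blocks, and $\pi=\pi'$ up to label switching.
\item[ii)] If $n\ge2N$, where $N=100Q^5(7Q)^{\delta(\pi)}$, then after one relabeling of the blocks
\[
\alpha=\alpha',\qquad \pi=\pi',\qquad \rho(q,d)=\rho'(q,d)\quad\text{for all $q$ and all $N\le d\le n-N$}.
\]
\end{enumerate}
\end{thm}

For example, when $n>2N$, all parameters of the design $\rho(q,d)=\mathrm{logistic}(a_q+b_qd)$ are identifiable. The type of the design is identifiable too: a class-sampled model is then equivalent to a star-degree-sampled one only if both sample all nodes at a constant rate.

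\begin{thm}\label{thm:ego}
There is an absolute constant $K$ with the following property. Consider two equivalent models, each consisting of a reduced SBM with at most $Q$ blocks and an egocentric sampling. If $n\ge(2Q)^{KQ^5}$, they have the same number of blocks and the same $(\alpha,\pi)$ up to label switching.
\end{thm}

Some restriction on the degrees in Theorem~\ref{thm:main}, and on the design in Theorem~\ref{thm:ego}, is unavoidable.

\begin{proposition}\label{prop:limits}
Let $Q\ge2$ and $n\ge2$.
\begin{enumerate}
\item[i)] There is a reduced SBM for which $\rho(\cdot,n-1)$ is not identifiable under class-degree sampling.
\item[ii)] Allow all node-centered designs $\Pb(V_i=1\mid Y,Z)=r(Y,Z)$. Every reduced SBM has a design such that each sufficiently close SBM, with a suitable design, gives an equivalent model.
\end{enumerate}
\end{proposition}

\begin{proof}
For i), take $\pi_{q\ell}=a_qa_\ell$ with distinct $a_q\in(0,1)$. Summing over the block of each node of degree $n-1$ shows that the law of $(Y,V)$ depends on $\rho(\cdot,n-1)$ only through $\sum_q\alpha_qa_q^{n-1}\rho(q,n-1)$.

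For ii), inclusion--exclusion shows that the observed law is determined by the numbers $\sum_z\Pb(Y=y,Z=z)\,r(y,z)^h$, for all $y$ and $1\le h\le n$. For each $y$, choose the $Q^n\ge n$ values $r(y,z)$ distinct in $(0,1)$. The Jacobian of these $n$ numbers with respect to $r(y,\cdot)$ is a rescaled Vandermonde matrix of rank $n$. By the implicit function theorem, any small change of $(\alpha,\pi)$ can be compensated by a change of $r$.
\end{proof}

\section{Identifiability: the parametric designs}\label{sec:param}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Put $\beta_q=\alpha_q\rho_q$ and choose $\lambda$ such that the numbers $h_q=o_q+\lambda t_q$ are distinct. For $0\le a\le2Q-1$, the observed law determines
\[
\E\Big[V_1\prod_{j=2}^{a+1}Y_{1j}(1+\lambda V_j)\Big]=\sum_q\beta_qh_q^a .
\]
A signed measure with at most $2Q$ atoms whose moments of orders $0,\dots,2Q-1$ vanish is zero. So the second model has $Q$ blocks and, after relabeling, $h'=h$ and $\beta'=\beta$.

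For $f\in\R^Q$, write $f_q=\sum_{a<Q}c_ah_q^a$. Given a node $i$ and auxiliary nodes $j_1,\dots,j_{Q-1}$, set
\[
T_i(f)=V_i\sum_{a<Q}c_a\prod_{b\le a}Y_{ij_b}(1+\lambda V_{j_b}).
\]
This variable is observed. Its conditional mean given $Z_i=q$ is $\rho_qf_q$ in the first model and $\rho'_qf_q$ in the second. With disjoint auxiliary nodes, hence $2Q$ nodes in all,
\[
\E[T_1(f)T_2(g)Y_{12}]=\sum_{q,\ell}\beta_qf_q\,\beta_\ell g_\ell\,\pi_{q\ell}.
\]
It follows that $\pi'=\pi$.

It remains to separate $\alpha$ from $\rho$. Let $B=\pi\diag(\beta)\pi$. Let $J$ be a set of $a\le Q-1$ nodes other than $1$, $2$ and the auxiliary nodes of $1$; this again uses at most $2Q$ nodes. The following variable is observed whether or not node $2$ is sampled, and
\[
\E\Big[T_1(f)\prod_{j\in J}V_jY_{1j}Y_{2j}\Big]=\sum_{q,\ell}\beta_qf_q\,\alpha_\ell\,(B_{q\ell})^a .
\]
Take $\gamma=\alpha-\alpha'$ and $f_q=\gamma_q/\beta_q$, and subtract the expressions for the two models:
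\[
0=\sum_{q,\ell}\gamma_q\gamma_\ell(B_{q\ell})^a
=\sum_{r_1,\dots,r_a}\beta_{r_1}\cdots\beta_{r_a}\Big(\sum_\ell\gamma_\ell\,\pi_{\ell r_1}\cdots\pi_{\ell r_a}\Big)^2 .
\]
Every inner sum therefore vanishes. Since $h_\ell=\sum_r\pi_{\ell r}(\alpha_r+\lambda\beta_r)$, we get $\sum_\ell\gamma_\ell h_\ell^a=0$ for $0\le a<Q$. Hence $\gamma=0$, and then $\rho=\rho'$.

For optimality, take a constant $\rho$ and $\pi_{q\ell}=a_qa_\ell$ with $0<a_1<\dots<a_Q<1$. The $o_q$ are distinct. The probability that $Y$ contains a given graph $F$ is $\prod_i\sum_q\alpha_qa_q^{\deg_F(i)}$. When $n=2Q-1$, the law thus depends only on $2Q-2$ continuous functions of $2Q-1$ free parameters. By invariance of domain, this map is not injective.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:param}]
In case i), the whole of $Y$ is observed when at most one node is unsampled. So the observed law determines
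\[
\Pb(Y=y)\prod_j\rho_j(y)\qquad\text{and}\qquad \Pb(Y=y)\prod_{j\ne i}\rho_j(y).
\]
These give the support of $Y$, then $\rho_i(y)$ on it, and then $\Pb(Y=y)$.

In case ii) we use the four-cycle characterization of constant kernels, as in \cite{CGW}. The variable
\[
X_{ij}=R_{ij}Y_{ij}/\rho_1'+R_{ij}(1-Y_{ij})/\rho'_0-1
\]
is observed, and $\E[X_{12}X_{23}X_{34}X_{41}]=0$ in the second model. In the first model this mean is $\tr A^4$, where $A$ is the symmetric matrix
\[
A_{q\ell}=\sqrt{\alpha_q\alpha_\ell}\,\big(\pi_{q\ell}\,\rho_1/\rho_1'+(1-\pi_{q\ell})\rho_0/\rho_0'-1\big).
\]
Thus $A=0$. As $\pi$ takes two different values, $\rho_1=\rho_1'$ and $\rho_0=\rho_0'$. The law of $Y$ follows from $\E\prod_{ij\in F}Y_{ij}=\rho_1^{-|F|}\,\E\prod_{ij\in F}R_{ij}Y_{ij}$, valid for every set $F$ of dyads.

For the last statement, apply Theorem~\ref{thm:class} with $\rho\equiv1$ to the law of $Y$. Since the $o_q$ are distinct, neither $\pi$ nor $D_1$ is constant. Two values of $D_1$ determine $(a,b)$.
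\end{proof}

\section{Identifiability: class-degree sampling}\label{sec:main}

We compare events in which a few sampled nodes keep fixed degrees while their edges vary. The unknown design then contributes only fixed positive weights. We first build a linear combination of such events that locates these nodes up to their families, which identifies $\pi$. We then compare events with different numbers of sampled nodes, which identifies $\alpha$ and $\rho$.

\subsection{Polynomial identities}

Order the models so that the first, called the \emph{reference}, has at least as many blocks as the second and, in case of a tie, at least as many families. As the bounds increase with $Q$, we may assume that the reference has exactly $Q$ blocks. Let $C$ be its number of families. The letters $c,c'$ always denote families of the reference. We regard the two sets of blocks as disjoint, and drop primes when the block indicates the model.

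For blocks $q,\ell$ of the same model, put
\[
s_q=\sum_\ell\omega_{q\ell},\qquad \Lambda_{q\ell}=\frac{\omega_{q\ell}}{s_q},\qquad \eta_{q\ell}=\frac{\omega_{q\ell}}{s_qs_\ell}.
\]
Two blocks are in the same family exactly when they have the same row in $\Lambda$. Since $\eta_{q\ell}=\Lambda_{q\ell}/s_\ell$ is symmetric, it depends only on the families of $q$ and $\ell$. So we may write $\Lambda_{c\ell}$ and $\eta_{cc'}$. The rows of $(\eta_{cc'})$ are pairwise non-proportional. Within a family the $s_q$ are distinct, because the rows of $\omega$ are distinct.

Fix an integer $N\ge100Q^5$ for part i), or $N\ge100Q^5(7Q)^{\delta(\pi)}$ for part ii). Fix also a nonempty set $I$ of integers in $[N,n-N]$.

Call $1,\dots,k$ the \emph{roots}. A \emph{configuration} $y$ specifies all dyads that contain a root. It consists of a graph $(y_{ii'})$ on the roots and, for each other node $j$, a \emph{pattern} $x_j\in\{0,1\}^k$. A \emph{state} $z$ is a $k$-tuple of blocks of one model. We put $\eps(z)=1$ for the reference and $\eps(z)=-1$ for the second model. In the model of $z$, the probability that the roots have blocks $z$ and configuration $y$ is
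\[
p(z,y)=\prod_i\alpha_{z_i}\prod_{i<i'}(1-\pi_{z_iz_{i'}})\,\omega_{z_iz_{i'}}^{y_{ii'}}\prod_{j>k}m_z(x_j),
\]
where $i,i'$ range over the roots and
\[
m_z(x)=\sum_\ell w_\ell(z)\prod_i\omega_{z_i\ell}^{x(i)},\qquad w_\ell(z)=\alpha_\ell\prod_i(1-\pi_{z_i\ell}).
\]
The event that all roots are sampled and have configuration $y$ is observed. If $d_i$ is the degree of root $i$ in $y$, equivalence gives
\begin{equation}\label{eq:key}
\sum_z\eps(z)\,p(z,y)\prod_i\rho(z_i,d_i)=0 .
\end{equation}

Introduce variables $\mathsf m(x)$, of degree $1$ and weight $x\in\mathbb Z^k$, and variables $\mathsf t_{ii'}$, of degree $0$ and weight $e_i+e_{i'}$. A polynomial is \emph{homogeneous} if all its monomials have the same degree and the same weight. It is \emph{admissible} if, in addition, no $\mathsf t_{ii'}$ appears with exponent above one. Its value $P(z)$ is obtained by setting $\mathsf m=m_z$ and $\mathsf t_{ii'}=\omega_{z_iz_{i'}}$.

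\begin{lemma}\label{lem:poly}
Let $P$ be admissible of weight $b$, with $\deg P+k\le N$, and let $d_1,\dots,d_k\in I$. There is a list of $n-k-\deg P$ patterns with sum $(d_i-b_i)_i$, which we call a padding. For any padding,
\begin{equation}\label{eq:poly}
\sum_z\eps(z)\,\kappa(z)\,P(z)\prod_{x\in\mathrm{padding}}m_z(x)=0,
\qquad
\kappa(z)=\prod_i\alpha_{z_i}\rho(z_i,d_i)\prod_{i<i'}(1-\pi_{z_iz_{i'}})>0 .
\end{equation}
\end{lemma}

\begin{proof}
We have $b_i\le\deg P+k\le d_i\le n-k-\deg P$, so a padding exists. Each monomial of $P$, together with the padding, describes a configuration with root degrees $d_i$. Take the corresponding linear combination of the identities~\eqref{eq:key}.
\end{proof}

In the rest of this section, equivalence is used only through~\eqref{eq:poly}, with one freely chosen padding each time.

\subsection{Recovery of the connectivity matrix}

Each root $i$ is assigned a family $c_i$. For each $c$ we take one \emph{anchor} $r_c$, then $Q$ roots in each of three disjoint sets called \emph{frames}, and finally any number at most $2Q$ of \emph{extra} roots. Thus $k\le6Q^2$.

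An \emph{isomorphism} $\sigma$ is a bijection from the blocks of the reference to the blocks of either model that preserves connection probabilities. It preserves $s$, $\eta$ and the partition into families. A state is \emph{located} if it has the form $\sigma\zeta=(\sigma\zeta_i)_i$, with $\sigma$ an isomorphism and $\zeta_i\in c_i$ for all $i$. This representation is unique, because $\sigma$ must map $c$ onto the family of $z_{r_c}$ and preserve $s$.

\begin{lemma}\label{lem:locate}
There is an admissible polynomial $P_*$ of degree at most $71Q^5$ that vanishes at every state that is not located, and has the same nonzero sign at all located states.
\end{lemma}

\begin{proof}
\emph{Moment matrices.} The points $\lambda_\ell=(\Lambda_{c\ell})_c\in\R^C$, $\ell\in[Q]$, are distinct. Hence there is a product $p_\ell$ of $Q-1$ affine functions, each of one coordinate, with $p_\ell(\lambda_{\ell'})=\mathbf 1_{\{\ell=\ell'\}}$. We can therefore choose $Q$ monomials of degree less than $Q$, the first being $1$, such that the matrix $U$ of their values is invertible. Here $U_{a\ell}$ is the value of the $a$-th monomial at $\lambda_\ell$.

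In each frame $F$, encode the $a$-th monomial by a pattern $x^F_a$ supported on $F$: the number of its ones among the roots assigned to $c$ is the exponent of coordinate $c$. For two frames $F,F'$ and a root $i$ outside both, define
\begin{gather*}
M=\big(\mathsf m(x_a^F+x_b^{F'})\big)_{a,b},\qquad M_i=\big(\mathsf m(x_a^F+x_b^{F'}+e_i)\big)_{a,b},\\
\Delta=\det M,\qquad \tau_i=\tr(M_i\adj M),\qquad L_i=M_i\adj M/\tau_i .
\end{gather*}
The polynomial $\Delta$ is homogeneous of degree $Q$; call its weight $b_\Delta$. Entry $(a,b)$ of $M_i\adj M$ has degree $Q$ and weight $b_\Delta+e_i+x^F_a-x^F_b$. So entry $(a,b)$ of $L_i$ has degree $0$ and weight $x^F_a-x^F_b$, where degrees and weights of quotients are differences. The same holds for any polynomial in matrices $L_i$ built from the same two frames. In particular its trace has degree and weight zero.

Call a state \emph{regular} if the three determinants $\Delta$, one for each pair of frames, are nonzero there. At any state,
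\[
M=U_F\diag(w)U_{F'}^\top,\qquad M_i=U_F\diag(w_\ell\,\omega_{z_i\ell})_\ell\,U_{F'}^\top,\qquad (U_F)_{a\ell}=\prod_{h\in F}\omega_{z_h\ell}^{x^F_a(h)} .
\]
At a regular state the model must have $Q$ blocks, $U_F$ is invertible, and
\begin{equation}\label{eq:diag}
\tau_i=\Delta\,s_{z_i}\neq0,\qquad L_i=U_F\diag(\Lambda_{z_i\ell})_\ell\,U_F^{-1}.
\end{equation}
At a located state $\sigma\zeta$, order the blocks through $\sigma$. Then $U_F$ and $U_{F'}$ are obtained from $U$ by multiplying its rows by positive numbers. So the state is regular, and all $\Delta$ and $\tau_i$ are positive there.

\emph{Tests.} Each test below compares a quotient $\varphi=P/P_0$ with a required value. The denominator $P_0$ is a product of polynomials $\tau_i$, and $P$ is homogeneous with the degree and weight of $P_0$. We show that $\varphi$ takes few values on regular states that pass the previous tests. For each such value $v$ other than the required one, we record the factor $P-vP_0$.

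\smallskip
\emph{Test 1.} For each root $i$ that is not an anchor, use two frames that avoid $i$ and consider
\[
\varphi=\tr\,(L_i-L_r)^2=\sum_\ell(\Lambda_{z_i\ell}-\Lambda_{z_r\ell})^2,\qquad r=r_{c_i}.
\]
The required value is $0$. There are at most $2Q^2$ values, and each factor has degree $4Q$. The total degree is at most $48Q^5$. If a state passes, every root lies in the same family as its anchor.

\smallskip
\emph{Test 2.} For each unordered pair $c,c'$, possibly equal, consider
\[
\varphi=\mathsf t_{ii'}\,\frac{\Delta}{\tau_i}\,\frac{\Delta'}{\tau_{i'}}=\eta_{z_iz_{i'}} .
\]
Here $i\ne i'$ are frame roots assigned to $c$ and $c'$, and $\Delta,\Delta'$ are the determinants that go with $\tau_i,\tau_{i'}$. The required value is $\eta_{cc'}$, and there are at most $2Q^2$ values. After Test~1 the value does not depend on the choice of $i,i'$. At least $\binom{3Q}2\ge2Q^2$ dyads are available, so we use a different dyad for each factor. Each factor has degree $2Q$, and the total is at most $4Q^5$.

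If a state passes, its anchors lie in $C$ distinct families, because the rows of $(\eta_{cc'})$ are distinct. Its model has $Q$ blocks, hence at most $C$ families by the choice of the reference. So the anchors represent every family of that model.

\smallskip
\emph{Test 3.} The columns $\eta_{\bullet c'}$ are pairwise non-proportional. Thus there is a product $g_c$ of $C-1$ linear forms, each of two coordinates, with $g_c(\eta_{\bullet c'})=\mathbf 1_{\{c=c'\}}$. Using the first two frames, consider for each $c$ and $0\le h<2Q$
\[
\varphi=\tr\big[g_c(L_{r_1},\dots,L_{r_C})\,(L_{r_c}/\eta_{cc})^h\big].
\]
After Test~2, a block $\ell$ in the family of $z_{r_{c'}}$ satisfies $\Lambda_{z_{r_c}\ell}=s_\ell\,\eta_{cc'}$ for every $c$. By~\eqref{eq:diag},
\[
\varphi=\sum_{\ell\in\text{family of }z_{r_c}}s_\ell^{\,C-1+h}.
\]
This takes at most $2Q$ values, one for each family of either model. The required value is $\sum_{\ell\in c}s_\ell^{C-1+h}$. At most $4Q$ polynomials $\tau_i$ clear the denominators, so each factor has degree at most $4Q^2$. The total is at most $16Q^5$.

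If a state passes, Vandermonde's determinant shows that $c$ and the family of $z_{r_c}$ have the same set of values $s_\ell$.

\smallskip
\emph{Conclusion.} Let $P_*$ be the product of the three determinants and all recorded factors. It is admissible, of degree at most $3Q+68Q^5\le71Q^5$. It vanishes at a state that is not regular. It also vanishes at a regular state that fails a test, by a factor of the first test failed.

If a regular state passes all tests, match the blocks of each $c$ with those of the family of $z_{r_c}$ through the values of $s$. This bijection preserves $\omega_{q\ell}=s_qs_\ell\eta_{q\ell}$, so it is an isomorphism. By Test~1 the state is located.

Conversely, a located state gives every $\varphi$ its required value. Each recorded factor then equals a fixed nonzero number times a positive product of $\tau_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part i)]
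Apply Lemma~\ref{lem:poly} to $P_*$, with $N=100Q^5$. The reference has located states, and their terms in~\eqref{eq:poly} are nonzero and of the same sign. So the second model has a located state. Hence there is an isomorphism onto its blocks.
\end{proof}

\subsection{Recovery of the proportions and of the design}

By part i), the two models have the same $\delta=\delta(\pi)$. For an isomorphism $\sigma$, let $\eps(\sigma)$ be the sign of its target model, and put $\alpha^\sigma_q=\alpha_{\sigma q}$ and $\rho^\sigma(q,d)=\rho(\sigma q,d)$. Let $G_{q\ell}=\log(1-\pi_{q\ell})$ in the reference, with rows $G_q$. For $\nu\in\R^Q$ define
\[
\Psi(\nu)=\exp\Big(\tfrac12\nu^\top G\nu-\tfrac12\sum_\ell G_{\ell\ell}\nu_\ell\Big),\qquad
f_\sigma(\nu)=\Psi(\nu)\prod_\ell(\alpha^\sigma_\ell)^{\nu_\ell}.
\]
Let $H_r=\{\nu:\sum_\ell\nu_\ell=r\}$, and introduce the commuting operators
\[
(E_qf)(\nu)=f(\nu+e_q),\qquad \mathcal D^\sigma_{c,d}=\sum_{q\in c}\rho^\sigma(q,d)\,s_q^d\,E_q .
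\]

\begin{lemma}\label{lem:shift}
For every choice of roots as above and all $d_1,\dots,d_k\in I$,
\begin{equation}\label{eq:shift}
\sum_\sigma\eps(\sigma)\Big(\prod_{i=1}^k\mathcal D^\sigma_{c_i,d_i}\Big)f_\sigma=0\qquad\text{on }H_{n-k}.
\end{equation}
\end{lemma}

\begin{proof}
For a located state $z=\sigma\zeta$, put $W_\ell=\alpha_\ell^\sigma\prod_i(1-\pi_{\zeta_i\ell})$. Then
\[
m_z(x)=\prod_is_{\zeta_i}^{x(i)}\sum_\ell W_\ell\prod_i\Lambda_{c_i\ell}^{x(i)},\qquad
\omega_{z_iz_{i'}}=s_{\zeta_i}s_{\zeta_{i'}}\eta_{c_ic_{i'}} .
\]
So on located states, a homogeneous polynomial of weight $b$ takes the form
\begin{equation}\label{eq:form}
\Big(\prod_is_{\zeta_i}^{b_i}\Big)\,\Theta(W),
\end{equation}
where $\Theta$ is a fixed homogeneous polynomial of the same degree.

We isolate the states with a given direction of $W$. The ratio $W_\ell/W_1$ depends only on $\alpha^\sigma_\ell/\alpha^\sigma_1$ and on the number of occurrences of each block in $\zeta$. A family $c$ has at most $5Q+1$ roots, which gives at most $(7Q)^{|c|-1}$ vectors of counts. So $W_\ell/W_1$ takes at most $2Q^2(7Q)^\delta$ values.

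The first rows of $U_F$ and $U_{F'}$ consist of ones. By~\eqref{eq:diag}, at located states,
\[
W_\ell=\big[p_\ell(L_{r_1},\dots,L_{r_C})\,M\big]_{11}.
\]
The right side has degree $1$ and weight $0$, and its denominator is a product of $Q-1$ polynomials $\tau_i$. For any real $v$, clearing denominators in $W_\ell-vW_1$ therefore gives a homogeneous polynomial in the variables $\mathsf m$, of degree at most $2Q^2$.

Fix a located state $z^0$. Multiply $P_*$ by these polynomials, for all $\ell\ge2$ and all values $v$ of $W_\ell/W_1$ other than its value at $z^0$. The product $P$ is admissible, and
\[
\deg P+k\le71Q^5+4Q^5(7Q)^\delta+6Q^2\le N.
\]
It is nonzero exactly at the located states whose vector $W$ is proportional to $W(z^0)$.

The product of $P$ and a padding has degree $n-k$ and weight $(d_i)_i$. In its expression~\eqref{eq:form}, $\Theta(W)$ is a fixed nonzero multiple of $W_1^{n-k}$ on these states. Hence~\eqref{eq:poly} gives
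\[
\sum_{z\text{ located},\ W(z)\propto W(z^0)}\eps(z)\,\kappa(z)\Big(\prod_is_{\zeta_i}^{d_i}\Big)W_1^{n-k}=0 .
\]
For $\nu\in H_{n-k}$, multiply by $\prod_\ell(W_\ell/W_1)^{\nu_\ell}$, which is constant in this sum, and add over all directions:
\[
\sum_{z\text{ located}}\eps(z)\,\kappa(z)\prod_is_{\zeta_i}^{d_i}\prod_\ell W_\ell^{\nu_\ell}=0 .
\]
After multiplication by $\Psi(\nu)$ this is~\eqref{eq:shift}, because
\[
\Psi\Big(\nu+\sum_ie_{\zeta_i}\Big)=\Psi(\nu)\prod_{i,\ell}(1-\pi_{\zeta_i\ell})^{\nu_\ell}\prod_{i<i'}(1-\pi_{\zeta_i\zeta_{i'}}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inj}
Let $f$ be the product of $\Psi$ and a finite linear combination of real exponentials $e^{\langle a,\nu\rangle}$. Let $\mathcal D=\sum_{q\in c}\gamma_qE_q$ with $\gamma\ne0$. Then $\mathcal Df$ has the same form. If $\mathcal Df$ vanishes on $H_{r-1}$, then $f$ vanishes on $H_r$.
\end{lemma}

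\begin{proof}
We first check that the rows $G_q$, $q\in c$, are distinct modulo constant vectors. Suppose that $1-\pi_{q'\bullet}=\beta(1-\pi_{q\bullet})$ for $q\ne q'$ in $c$. As the odds are proportional, $\pi_{q'\bullet}=\beta'\pi_{q\bullet}$ for some $\beta'$. Adding gives $(\beta'-\beta)\pi_{q\ell}=1-\beta$ for all $\ell$. If $\beta'=\beta$, both equal $1$ and the two rows of $\pi$ coincide. Otherwise both rows are constant, and by symmetry both equal $\pi_{qq'}$. Either case contradicts reducedness.

The form of $f$ is preserved because $\Psi(\nu+e_q)=\Psi(\nu)e^{\langle G_q,\nu\rangle}$. Suppose $f$ does not vanish on $H_r$. Write it there as $\Psi\sum_a\chi_ae^{\langle a,\nu\rangle}$, with $\chi_a\ne0$ and distinct vectors $a\in H_0$. On $H_{r-1}$,
\[
\mathcal Df(\nu)=\Psi(\nu)\sum_{a}\sum_{q:\gamma_q\ne0}\chi_a\gamma_qe^{a_q}\,e^{\langle a+G_q,\nu\rangle}.
\]
Choose $v\in H_0$ such that the $\langle a,v\rangle$ are distinct and the $\langle G_q,v\rangle$ are distinct. A single pair $(a,q)$ maximizes $\langle a+G_q,v\rangle$. Its term dominates along $\nu+tv$ as $t\to\infty$, so $\mathcal Df$ does not vanish on $H_{r-1}$.
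\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part ii)]
The restriction of $\sigma$ to $c$ is determined by the family $\sigma(c)$. So the restrictions of the functions $\rho^\sigma$ to $c\times I$ take at most $2Q$ different values. For each $c$, and each such restriction that differs from that of $\rho$, choose a degree $d\in I$ where they differ, and let $\mathcal O$ be the corresponding operator $\mathcal D^\sigma_{c,d}$. This gives a list of triples $(c,d,\mathcal O)$, with at most $2Q$ triples for each family.

Give the anchors and frame roots a fixed degree in $I$, and let $\mathcal B^\sigma$ be the product of their operators $\mathcal D^\sigma$. Let $k$ be the number of these roots plus the number of triples. We claim that
\begin{equation}\label{eq:kill}
\sum_\sigma\eps(\sigma)\prod_{(c,d,\mathcal O)}\big(\mathcal D^\sigma_{c,d}-\mathcal O\big)\,\mathcal B^\sigma f_\sigma=0\qquad\text{on }H_{n-k}.
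\end{equation}
Indeed, expand the product. Each term is obtained by applying operators $\mathcal O$, which do not depend on $\sigma$, to an instance of~\eqref{eq:shift}. That instance has one extra root for each selected factor $\mathcal D^\sigma_{c,d}$.

Let $J$ be the set of isomorphisms with $\rho^\sigma=\rho$ on $[Q]\times I$. If $\sigma\notin J$, one of the factors in~\eqref{eq:kill} is zero. If $\sigma\in J$, the operators do not depend on $\sigma$, and each is a nonzero combination of the $E_q$ within one family. Removing them one at a time by Lemma~\ref{lem:inj}, and dividing by $\Psi$, we obtain
\[
\sum_{\sigma\in J}\eps(\sigma)\prod_\ell(\alpha^\sigma_\ell)^{\nu_\ell}=0\qquad\text{on }H_n .
\]
Distinct probability vectors are not proportional, so they define linearly independent exponentials on $H_n$. The identity belongs to $J$ and has sign $+1$. Hence some $\sigma\in J$ has sign $-1$ and $\alpha^\sigma=\alpha$. This $\sigma$ matches $\alpha$, $\pi$ and the restriction of $\rho$ to $[Q]\times I$. Taking for $I$ all integers of $[N,n-N]$ finishes the proof.
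\end{proof}

\section{Identifiability: egocentric sampling}\label{sec:ego}

A sampling probability may now change whenever an edge is moved, even if degrees are kept. We show that~\eqref{eq:key} nevertheless holds, for enough configurations, with weights that depend only on the blocks.

Put $d=\lfloor n/2\rfloor$, $N=100Q^5(7Q)^Q$ and $n_0=2N+2^{6Q^2}$. A configuration with $k\le6Q^2$ roots is \emph{balanced} if:
\begin{itemize}
\item all roots have degree $d$;
\item outside a set of at most $n_0$ \emph{exceptional} nodes, which includes the roots, each of the $2^k$ patterns occurs the same number $p$ of times.
\end{itemize}
A \emph{report} is a pair $(i,X)$, where $i$ is a node and $X$ is a set of $d$ other nodes. Let $\Omega$ be the set of reports and $\mu$ the uniform distribution on it. Each root of a balanced configuration gives a report, formed by itself and its neighbors. All implied constants below are absolute.

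\subsection{Balanced configurations}

The first lemma is in the spirit of the intersection theorems of Frankl and R\"odl \cite{FR}. We prove it from two published facts.
\begin{itemize}
\item A hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{VM}.
\item A sum of independent Bernoulli variables with variance $s^2$ is within $O(1/s)$, in total variation, of the normal variable with the same mean and variance rounded to the nearest integer \cite[Theorem~7.1]{CGS}.
\end{itemize}

\begin{lemma}\label{lem:mix}
Apply a uniformly random permutation of the nodes to a balanced configuration, and let $\xi_1,\dots,\xi_k$ be the resulting reports of its roots. For all $A_1,\dots,A_k\subseteq\Omega$,
\[
\Pb(\xi_1\in A_1,\dots,\xi_k\in A_k)=\prod_t\mu(A_t)+O\big(k\,n_0^{1/2}n^{-1/4}\big).
\]
\end{lemma}

\begin{proof}
We may assume that $n_0/\sqrt n$ is small. Fix a root $t$. Split the non-exceptional nodes, together with $t$, into $2^{k-1}$ cells according to their adjacency to the other roots. The cell of $t$ has $2p+1$ nodes and the others have $2p$.

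Let $\mathcal F$ be generated by the images of the cells, as sets, and the images of the exceptional nodes other than $t$. The reports of the other roots are $\mathcal F$-measurable. Given $\mathcal F$, the node of $\xi_t$ is uniform in its cell. Its neighbors are a fixed set of exceptional nodes together with independent uniform $p$-subsets of the $2p$ remaining nodes of each cell.

Let $(i,X)$ and $(i',X')$ be two conditionally independent copies of $\xi_t$. We show that their joint law is within $O(n_0/\sqrt n)$ of $\mu\otimes\mu$ in total variation. The event $i=i'$ has probability $O(n_0/n)$ under both laws, and we condition on its complement. Both laws are invariant under permutations of the nodes. So it suffices to compare the laws of the quantities that determine the orbit of the pair:
\[
b=\mathbf 1_{\{i'\in X\}},\qquad b'=\mathbf 1_{\{i\in X'\}},\qquad |X\cap X'|.
\]

For the two copies, $b$ and $b'$ are independent fair bits. Given them, $|X\cap X'|$ is an integer constant at most $n_0$ plus $2^{k-1}$ independent hypergeometric variables. One has parameters $(2p-1,p-b,p-b')$ and the others $(2p,p,p)$. Each has mean $p/2+O(1)$ and variance $p/8+O(1)$. So $|X\cap X'|$ has mean $n/4+O(n_0)$ and variance $n/16+O(n_0)$.

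Under $\mu\otimes\mu$, the bits are independent with mean $1/2+O(1/n)$. Given them, $|X\cap X'|$ is hypergeometric with parameters $(n-2,d-b,d-b')$. It has mean $n/4+O(1)$ and variance $n/16+O(1)$.

The two corresponding normal laws are at distance $O(n_0/\sqrt n)$, so the quoted facts give the claimed bound. Consequently
\[
\operatorname{Var}\,\Pb(\xi_t\in A_t\mid\mathcal F)=\Pb(\text{both copies lie in }A_t)-\mu(A_t)^2=O(n_0/\sqrt n).
\]
By the Cauchy--Schwarz inequality, replacing $\mathbf 1_{\{\xi_t\in A_t\}}$ by $\mu(A_t)$ in the expectation of the product of indicators costs $O(n_0^{1/2}n^{-1/4})$. We do this for each $t$ in turn.
\end{proof}

\subsection{Reduction to class-degree sampling}

The next lemma is related to the density theorems for semi-algebraic relations \cite{APPRS}. Its proof uses the radial isotropic position of Tyler \cite{Tyler} and Forster \cite{Forster}, whose existence we recall.

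\begin{lemma}\label{lem:box}
Let $u:\Omega\to\R^{2Q}\setminus\{0\}$. There is $\xi_0\in\Omega$ with the following property. If $k\le6Q^2$ and $\Phi$ is a $k$-linear form with $\Phi(u(\xi_0),\dots,u(\xi_0))\ne0$, then $\Phi(u(\xi_1),\dots,u(\xi_k))\ne0$ throughout a product $A_1\times\dots\times A_k$ with $\prod_t\mu(A_t)\ge(2Q)^{-O(Q^5)}$.
\end{lemma}

\begin{proof}
Start from $A=\Omega$. As long as a proper subspace of $\operatorname{span}u(A)$ contains $u(\xi)$ for a fraction at least $1/(2Q)$ of the $\xi\in A$, replace $A$ by this subset. The dimension drops each time, so the process stops with $\mu(A)\ge(2Q)^{-2Q}$. Take any $\xi_0\in A$, and identify $\operatorname{span}u(A)$ with $\R^r$. For $\xi$ uniform in $A$, every hyperplane contains $u=u(\xi)$ with probability less than $1/r$.

By compactness of the sphere, there are $\theta<1/r$ and $\epsilon>0$ such that $\Pb(|\langle u,e\rangle|\ge\epsilon)\ge1-\theta$ for every unit vector $e$. If $\det T=1$, the least singular value of $T$ is at least $\|T\|^{1-r}$. Taking for $e$ a top singular vector gives
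\[
\E\log|Tu|\ge(1-\theta r)\log\|T\|-\text{constant},
\]
with a constant independent of $T$. So $\E\log|Tu|$ attains its minimum on $\{\det T=1\}$. At a minimizer, the first-order condition says that $v=Tu/|Tu|$ satisfies $\E[vv^\top]=\mathrm{Id}/r$.

Express the restriction of $\Phi$ to $\R^r$ in these new coordinates. It is nonzero, so we may scale it to make the squares of its coefficients sum to one. On unit vectors we then have $|\Phi|\le1$, and $\Phi$ is $1$-Lipschitz in each argument. For independent copies of $v$ we have $\E\,\Phi(v_1,\dots,v_k)^2=r^{-k}$. With $\gamma=(2Q)^{-k}/2$, it follows that $\Pb(|\Phi|\ge\gamma)\ge\gamma$.

Partition the sphere into at most $(7k/\gamma)^{2Q}$ pieces of diameter less than $\gamma/k$. Some product of $k$ pieces has probability at least $\gamma(\gamma/7k)^{2Qk}$ and contains a point where $|\Phi|\ge\gamma$. The form does not vanish on this product. Let $A_t\subseteq A$ be the preimages of the pieces. Then
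\[
\prod_t\mu(A_t)\ge(2Q)^{-2Qk}\,\gamma\,(\gamma/7k)^{2Qk}\ge(2Q)^{-O(Q^5)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ego}]
For a report $\xi=(i,X)$, let $u(\xi)$ list the sampling probabilities $\rho_i(q,X)$ and $\rho_i'(q,X)$ over the blocks of both models, completed by zeros if there are fewer than $2Q$ blocks in all. Take $\xi_0$ from Lemma~\ref{lem:box}. For a configuration $y$, define the $k$-linear form
\[
\Phi_y(v_1,\dots,v_k)=\sum_z\eps(z)\,p(z,y)\prod_tv_t(z_t).
\]
Both SBMs are invariant under permutations of the nodes. So equivalence gives $\Phi_y(u(\xi_1),\dots,u(\xi_k))=0$ whenever $\xi_1,\dots,\xi_k$ are the reports of a permuted copy of $y$.

Suppose that $y$ is balanced and $\Phi_y(u(\xi_0),\dots,u(\xi_0))\ne0$. Lemma~\ref{lem:box} provides a product $A_1\times\dots\times A_k$ on which the form does not vanish. If $K$ is large enough, the error in Lemma~\ref{lem:mix} is smaller than $\prod_t\mu(A_t)$. Some permuted copy of $y$ then has its reports in this product, a contradiction.

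Hence~\eqref{eq:key} holds for every balanced configuration, with $\rho(\cdot,d)$ and $\rho'(\cdot,d)$ replaced by the corresponding coordinates of $u(\xi_0)$, which are positive.

It remains to check that the padding in Lemma~\ref{lem:poly}, with $I=\{d\}$, can be chosen so that all configurations used are balanced. Let $P$ have weight $b$ and $\deg P+k\le N$. Put $p=\lfloor(n-2N)/2^k\rfloor$ and $n_1=n-2^kp$, so that $2N\le n_1\le n_0$. Take $p$ copies of each pattern, and $n_1-k-\deg P$ further patterns whose sum is $(\lfloor n_1/2\rfloor-b_i)_i$. These exist because
\[
b_i\le N\le\lfloor n_1/2\rfloor\le n_1-N\le n_1-k-\deg P .
\]
Each root then has degree $2^{k-1}p+\lfloor n_1/2\rfloor=d$, and there are $n_1$ exceptional nodes.

So~\eqref{eq:poly} holds with this padding. The argument of Section~\ref{sec:main}, with $I=\{d\}$, now gives an isomorphism between the two models that preserves $\alpha$.
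\end{proof}

\section{Conclusion}

A reduced SBM on enough nodes is identifiable whenever the nodes decide independently, and with positive probability, to report their ties on the basis of their own block and their own ties. No parametric form for this decision is required. When it depends only on the block and the degree, the decision rule is also identifiable away from extreme degrees.

Three questions remain open. We do not know whether the factor $(7Q)^{\delta(\pi)}$ in Theorem~\ref{thm:main} can be removed, or whether a polynomial number of nodes suffices in Theorem~\ref{thm:ego}. Our proofs of these two theorems also do not cover connection probabilities equal to $0$ or $1$.

\end{document}
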